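\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SV}{\mathcal{G}_{\mathrm{SV}}}
\newcommand{\MSE}{\mathcal{G}_{\mathrm{MSE}}}

\title{When Competing Experimenters Must Randomize Their Bids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experimenters who share a pool of subjects compete for the rank at which their treatments are shown. Stoica, Nastl and Hardt (2024) model this as a bidding game. They use pure equilibria of a sample value objective to obtain approximate equilibria for estimation error, with a factor that vanishes as budgets grow. Their proof covers budgets up to the number of subject slots, while their existence theorem is stated for all budgets. We show that one further unit of budget can destroy every pure equilibrium. With a constant fraction more, an administrator can always cut its error by a fixed percentage, however large the market. For discount factors $1=\alpha_1>\alpha_2\ge\dots\ge\alpha_k$ and relevance probability $p$, we locate the boundary in three settings. Two administrators have a pure sample value equilibrium for all budgets if and only if $\alpha_2^2\le 1/(3-p)$. For one large administrator, whose budget is not a multiple of the number of slots and whose rivals cannot jointly cover the slots, we give an exact criterion. For any number of administrators and $p$ close to $1$, existence for all budgets is decided, apart from ties, by the monotonicity of an explicit sequence. Finally, a simple mixed strategy restores the vanishing approximation factor for all budgets.
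\end{abstract}

\section{Introduction}

A randomized experiment is usually planned in advance: the experimenter fixes a budget, decides where to spend it, and predicts the precision of the result. When several experimenters draw on one population, each plan changes the value of the others. The prediction is then reliable only if nobody wants to revise their plan after seeing the rest.

Online advertising is the standard example. Advertisers bid on impressions in order to measure the effect of their ads, and an impression at a low rank carries less information than one at the top. \citet{snh} introduced a game for this setting. In their equilibrium, advertisers spread their budgets thinly and avoid each other. Their analysis takes place where nobody can afford more than one unit per impression. A large advertiser, however, can cover every impression and still have money left. This leads to our question:

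\begin{quote}\centering
\textit{Do competing experiments still settle on stable plans\\ once somebody can afford to bid twice?}
\end{quote}

We show that they need not, even approximately, and that the answer depends on how quickly the treatment effect decays with rank.

\subsection{Our contribution}

Theorem 2.1 of \citet{snh} asserts that the sample value game always has a pure Nash equilibrium. Their Theorem 2.2 turns any such equilibrium into an $O(k/\sqrt B)$-approximate equilibrium for estimation error, where $k$ is the number of administrators and $B$ is the smallest budget. The existence proof treats budgets up to the number of slots $n$, and larger budgets are left to a remark.

We show that this extension is false. A single budget of $n+1$ can rule out every pure equilibrium. We also show that no other proof or surrogate objective could recover the approximation guarantee in pure strategies. In an explicit market with two administrators and bids of at most two units, every pure profile lets somebody improve its estimation error by a factor of $1.01$, for all large even $n$.

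The cause is a conflict that needs at least two ranks. A large administrator who is alone on a slot loses little by missing the first rank, because it can try again for the second. On a contested slot, the second rank is often its only chance. Its spare units can therefore be worth most where a rival is present. The rival wants to avoid those units, so the two play hide-and-seek.

Our main results determine when this conflict destroys equilibrium: for one large administrator with small rivals, for two administrators with arbitrary budgets, and, up to ties, for any number of administrators when relevance is high. In each setting, failure comes with a gap that does not vanish as the market grows. We also give an example with such a gap in which all budgets are $n/2$, bids are capped at one, and relevance differs across administrators. As a complement, we show that placing spare units at random gives an $O(k/(p\min\{B,n\}))$-approximate equilibrium in the common-relevance model.

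\subsection{Related work}

The closest work is \citet{snh}, from which we take the model and both objectives. We know of no later publication on equilibrium existence in this model. It extends the budget allocation game of \citet{maehara}, which has a single rank and is a potential game. Our examples show that with several ranks there need not be even an ordinal potential.

Congestion games with integer-splittable demands have pure equilibria under suitable convexity conditions \citep{tran}. \citet{harks} prove existence when costs depend on one's own load and the total load of the others, and satisfy two regularity inequalities. The positive half of our two-administrator theorem amounts to checking those inequalities. The new part is that existence fails as soon as they do. With more administrators, payoffs depend on how the opposing load is divided, so that framework does not apply. Non-existence is known for weighted games with player-specific payoffs \citep{milchtaich} and for proportional sharing with player- and resource-specific weights \citep{xu}. In our main theorems the slots are identical and the players differ only in budget.

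In contest theory, a favorite and an underdog are known to react to each other's effort in opposite directions \citep{dixit}. Our hide-and-seek effect is a discrete relative of this. Symmetrizing an allocation by a random permutation is a standard device for Colonel Blotto games \citep{hart}.

\section{Games and objectives}\label{sec:games}

There are $k\ge2$ administrators (admins) and $n$ subject slots. Admin $a$ places integer bids $x_{at}\in[0,C]$ with $\sum_t x_{at}\le B_a$. The cap $C$ is a positive integer or $\infty$, and the budgets are integers with $B_a\le Cn$. Let $p\in(0,1)$ be the relevance probability and put $q=1-p$.

Slots are allocated independently by Algorithm 1 of \citet{snh}. In round $r=1,\dots,k$, the admins who have no rank yet on the slot are put in a fresh uniformly random order. Each is \emph{active}, independently, with probability $1-q^{x_{at}}$. The first active admin receives rank $r$. If nobody is active, the rank stays empty.

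\subsection{Objective design}

The treatment effect at rank $r$ is $\alpha_r$ times the effect at rank $1$. We assume $1=\alpha_1>\alpha_2\ge\dots\ge\alpha_k>0$ and write
\[
d_r=\alpha_r^2-\alpha_{r+1}^2,\qquad \alpha_{k+1}=0 .
\]
Thus $d_r\ge0$, $d_1>0$ and $\sum_r d_r=1$. If admin $a$ wins $n_r$ slots at rank $r$, its sample value is $S_a=\sum_r n_r\alpha_r^2$. In the \textbf{sample value game} $\SV$ it maximizes $\mu_a=\E S_a$. In the \textbf{estimation error game} $\MSE$ it minimizes $L_a=\E\min(1/S_a,1)$.

\begin{definition}
A profile is an \emph{$(\epsilon,\eta)$-equilibrium} of $\MSE$ if $L_a\le(1+\epsilon)L_a'+\eta$ for every admin $a$ and every loss $L_a'$ that it can reach by deviating alone. Fix $k,\alpha,p,C$. Budget rates $\beta\in(0,C)^k$ have a \emph{persistent gap} if there is $\gamma>0$ such that, for all large $n$, $\MSE$ with budgets $\lfloor\beta_an\rfloor$ has no pure $(\gamma,\gamma/n)$-equilibrium.
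\end{definition}

With such budgets, the loss of a best response is itself of order $1/n$. A persistent gap excludes every guarantee with $\epsilon\to0$ and $\eta=o(1/n)$. In particular it excludes $\epsilon=O(k/\sqrt B)$, $\eta=O(e^{-B/k^2})$.

\subsection{Main results}

\begin{theorem}[An explicit gap]\label{thm:ex}
Let $k=2$, $p=3/4$, $\alpha_2^2=4/5$, $C=2$ and $(B_1,B_2)=(3n/2,n/2)$. For every even $n$, $\SV$ has no pure Nash equilibrium. For all large even $n$, $\MSE$ has no pure $\bigl(\frac1{100},\frac1{5000n}\bigr)$-equilibrium.
\end{theorem}

The next theorem explains the example. One opposing unit lowers the value of an otherwise uncontested bid $x$ by
\[
H(x)=\frac{1-q^x}{2}\sum_{r=1}^k d_r(1-q^r)q^{(r-1)x}.
\]

\begin{theorem}[One large admin]\label{thm:fringe}
Let $b\ge1$ be an integer and $C\ge b+1$. Suppose that $bn<B_1<(b+1)n$ and $0<\sum_{a\ge2}B_a<n$. Then $\SV$ has a pure Nash equilibrium if and only if $H(b+1)\ge H(b)$. If $H(b+1)<H(b)$, then all positive rates with $b<\beta_1<b+1$ and $\sum_{a\ge2}\beta_a<1$ have a persistent gap.
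\end{theorem}

In particular, when $H(2)<H(1)$ and $n\ge2$, a budget of $n+1$ already destroys all pure equilibria against such rivals.

\begin{theorem}[Two admins]\label{thm:two}
Let $k=2$. The game $\SV$ has a pure Nash equilibrium for every $n$, every cap and all budgets if and only if
\[
\alpha_2^2\le\frac1{3-p}.
\]
Above this threshold, some budget rates have a persistent gap under a finite cap.
\end{theorem}

For more admins, define for $0\le j\le k-1$
\begin{equation}\label{eq:D}
D_j=\frac1{j+1}\Bigl(d_{j+1}+\sum_{r=1}^j d_r\,(j+1-r)\sum_{i=j+1-r}^{j}\frac1i\Bigr).
\end{equation}
This is the normalized value of a spare unit against $j$ opponents as $p\to1$.

\begin{theorem}[Any number of admins, high relevance]\label{thm:high}
For every $k$ and $\alpha$ there is $p_0<1$ such that the following holds for all $p\in(p_0,1)$.
\begin{enumerate}
\item[(i)] If $D_0>D_1>\dots>D_{k-1}$, then $\SV$ has a pure Nash equilibrium for every $n$, every cap and all budgets.
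\item[(ii)] Suppose that $D_{j+1}>D_j$ for some $j\le k-2$, and $C\ge2$. Then $\SV$ has no pure Nash equilibrium when
\[
n<B_1<2n,\qquad 0<B_a<n\ \ (a\ge2),\qquad jn<\textstyle\sum_{a\ge2}B_a<(j+1)n.
\]
All rates satisfying these inequalities, divided by $n$, have a persistent gap.
\end{enumerate}
\end{theorem}

For $k=3$, the condition in (i) reads $2\alpha_2^2<1+\alpha_3^2$ and $\alpha_2^2+2\alpha_3^2<1$.

To state the last result, write $B_a=b_an+m_a$ with $0\le m_a<n$. An \emph{even split} bids $b_a$ everywhere and adds one \emph{spare unit} on each of $m_a$ slots.

\begin{theorem}[Randomized bids]\label{thm:mixed}
Let each admin independently choose a uniformly random even split. This is a mixed Nash equilibrium of $\SV$. If $\nu:=\frac pk\min\{n,B_1,\dots,B_k\}\ge1$, it is also a $(9/\nu,e^{-\nu/8})$-equilibrium of $\MSE$, and so is every pure Nash equilibrium of $\SV$.
\end{theorem}

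\noindent\emph{Proof sketch for the lower bounds.} Inequalities for a single slot force any equilibrium into a nearly uniform shape, on which hide-and-seek rules it out. The argument depends only on average bids, so it still applies after a small fraction of the slots is deleted. Every profile therefore contains linearly many disjoint profitable moves. Concentration turns their total gain into a constant factor in estimation error. Full proofs of all results are in the Appendix.

\section{An analysis of competition on one slot}\label{sec:slot}

Let $N$ be the multiset of positive opposing bids on a slot, and let $|N|$ be their sum. Write $u(x;N)$ for the expected sample value of a bid $x$, and put
\[
\Delta(x;N)=u(x+1;N)-u(x;N).
\]
Against a single bid $y\ge0$ we write $u(x,y)$ and $\Delta(x,y)$.

\begin{lemma}\label{lem:rep}
Run the allocation among the opponents alone, and let $A_i$ be the number of unranked opponents who are active in round $i$. With $z=q^x$,
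\begin{equation}\label{eq:rep}
u(x;N)=1-\sum_{r=1}^kd_rF_r,\qquad F_r=\E\prod_{i=1}^r\frac{A_i+z}{A_i+1}.
\end{equation}
Against a single bid $y$, with $s=q^y$,
\begin{equation}\label{eq:single}
F_r=z^r+\tfrac12(1-s^r)z^{r-1}(1-z).
\end{equation}
Moreover, $\Delta(x;N)$ is strictly decreasing in $x$, and $d_1pq^x/k\le\Delta(x;N)\le kpq^x$.
\end{lemma}

Equation \eqref{eq:single} gives $H(x)=u(x,0)-u(x,1)$, and shows that $v(y):=u(1,y)$ is strictly decreasing. It also gives $\Delta(x,0)=\sum_rd_r(1-q^r)q^{rx}$, which we use for all real $x\ge0$. The next lemma compares an arbitrary crowd with these two simple cases.

\begin{lemma}\label{lem:crowd}
(a) If $N\neq\emptyset$, then $\Delta(x;N)>\Delta(x+|N|/2,\,0)$.

(b) For $y\ge1$, $\Delta(y-1;N)\le v(y+|N|-1)$. The inequality is strict unless $y=1$ and $N$ has at most one member.
\end{lemma}

\paragraph{The smallest example.} For the parameters of Theorem~\ref{thm:ex}, equation \eqref{eq:single} gives the following exact values, in units of $1/10240$.
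\begin{center}
\begin{tabular}{ccccc}\toprule
$u(1,0)$&$u(2,0)$&$u(1,1)$&$u(2,1)$&$u(1,2)$\\\midrule
9216&10080&7920&9135&7731\\\bottomrule
\end{tabular}
\end{center}
Take two slots and budgets $(3,1)$. Admin 1 earns $9135+9216=18351$ if its double bid meets the rival, and $7920+10080=18000$ if it does not. The rival earns $7731$ in the first case and $7920$ in the second. One of them always wants to switch.

\begin{remark}
We compute payoffs from the allocation algorithm. The appendix of \citet{snh} uses a closed form that differs from it below the first rank. For $k=2$, with own and opposing activation probabilities $\pi$ and $\rho$, that form is $\pi+\alpha_2^2\pi(1-\pi)-\frac\rho2\pi(1-\alpha_2^2\pi)$. The two-slot example has no pure equilibrium under this formula either. The factor $\pi(1-\alpha_2^2\pi)$ is positive, so the rival flees. It falls from $3/10$ at bid $1$ to $15/64$ at bid $2$, so admin 1 follows.
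\end{remark}

\section{Exact and approximate Nash equilibria}\label{sec:nash}

A \emph{move} transfers one unit of one admin between two slots, respecting the cap. A profile is \emph{locally stable} if no move strictly increases the mover's expected sample value. Payoffs in $\SV$ are sums of increasing concave functions of one's own bids. Hence a profile is a Nash equilibrium exactly when it is locally stable and exhausts all budgets.

\paragraph{Interactions between large admins.} With $j$ opponents present, \eqref{eq:rep} is a polynomial $U_j(z;s_1,\dots,s_j)$ in the probabilities $z=q^x$ and $s_i=q^{y_i}$ of being inactive. It is symmetric in the $s_i$, and its coefficients do not depend on $p$.

\begin{lemma}\label{lem:deriv}
At the origin, $U_j=V_j:=(\alpha_1^2+\dots+\alpha_{j+1}^2)/(j+1)$ and $-\partial_zU_j=D_j$. For $j\ge1$, the derivatives $K_j=\partial_{s_1}U_j$ and $E_j=\partial_z\partial_{s_1}U_j$ at the origin satisfy
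\[
K_j>0,\qquad E_j\le c_j(D_j-D_{j-1})\quad\text{for some }c_j>0 .
\]
\end{lemma}

The last inequality is the reason that one sequence suffices in Theorem~\ref{thm:high}. If spare units prefer to avoid opponents, then they also prefer to avoid each other.

\paragraph{From one move to a constant gap.} Call $\beta\in(0,C)^k$ \emph{unstable} if it has a neighborhood that contains the vector of average bids of no locally stable profile, on any number of slots.

\begin{lemma}\label{lem:amp}
Unstable rates have a persistent gap. This remains true if each admin has its own relevance probability $p_a\in(0,1)$.
\end{lemma}

\citet{snh} suggest admin-specific relevance as an extension of their model. There, the guarantee can fail even when all budgets are below $n$.

\begin{proposition}\label{prop:het}
For $k=6$ and $C=1$, there are strictly decreasing positive discount factors and probabilities $p_1,\dots,p_6\in(0,1)$ for which the rates $(\frac12,\dots,\frac12)$ have a persistent gap.
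\end{proposition}

\section{Discussion and future directions}

In the markets identified here, stable experimentation needs randomness in the bids as well as in the treatment assignment. A large market does not remove this need. The best pure profile stays a constant factor from equilibrium, while random even splits come within $1+O(1/n)$.

Three questions remain. First, we do not characterize existence for $k\ge3$ when both the budgets and $p$ are arbitrary, and Theorem~\ref{thm:high} omits non-increasing sequences $(D_j)$ with ties. Second, our gaps depend on the parameters and our explicit one is one percent; the largest possible gap is unknown. Third, a platform may be able to choose a different rule for the lower ranks that guarantees pure equilibria for all budgets.

\appendix
\section{Appendix}

\subsection{Proofs for Section~\ref{sec:slot} results}

\begin{proof}[Proof of Lemma~\ref{lem:rep}]
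Consider a round in which our admin is unranked and $A$ unranked opponents are active. It wins with probability $(1-z)/(A+1)$. Given that it does not win, the winner is uniform among the $A$ active opponents, and there is no winner if $A=0$. This is the transition of the process without our admin. By induction on $r$, $F_r$ is the probability that the admin is unranked after $r$ rounds. Since $\alpha_i^2=\sum_{r\ge i}d_r$, \eqref{eq:rep} follows.

A single opponent is active within $r$ rounds with probability $1-s^r$. In that case exactly one factor $z$ is replaced by $(1+z)/2$, which gives \eqref{eq:single}.

Each $F_r$ is a polynomial in $z$ of degree at most $k$, with nonnegative coefficients summing to one. The coefficient of $z$ in $F_1$ is at least $1/k$. Raising the bid by one lowers a monomial $z^m$, $m\ge1$, by $q^{mx}(1-q^m)$. This is strictly decreasing in $x$, at most $mpq^x$, and equal to $pq^x$ for $m=1$. The claims on $\Delta$ follow.
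\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
(a) Draw activations in every round for all opponents, including those already ranked. The resulting counts $\tilde A_i\ge A_i$ are i.i.d. Hence the coefficient of $z^r$ in $F_r$ is at least $I^r$, where $I=\E[1/(\tilde A_1+1)]$.

Now $I$ is the probability that no active opponent precedes our admin in a random order. So $I=\E q^Y$, where $Y$ is the total bid of the opponents who precede it. The variable $Y$ is nonconstant with mean $|N|/2$, and Jensen's inequality gives $I>q^{|N|/2}$. Keeping only the leading monomial of each $F_r$,
\[
\Delta(x;N)\ge\sum_rd_rI^rq^{rx}(1-q^r)>\Delta(x+|N|/2,0).
\]

(b) We prove the chain
\[
\Delta(y-1;N)\le\frac{u(y;N)}y\le\frac{u(y,|N|)}y\le v(y+|N|-1).
\]
The first step is concavity together with $u(0;N)=0$. It is strict for $y\ge2$.

For the second step, put $z=q^y$. The first round with an active opponent has the same law for $N$ as for the single bid $|N|$. In that round the factor in \eqref{eq:rep} is at least $(1+z)/2$, and in every other round it is at least $z$. Both bounds are equalities for a single opponent. If $N$ has two or more members, then $A_1\ge2$ with positive probability, so the comparison of $F_1$ is strict.

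For the third step, fix $r$ and put $Q=q^r$ and $\sigma=Q^{|N|}$. By \eqref{eq:single} it suffices to show
\[
\frac1y\Bigl[1-Q^y-\tfrac12(1-\sigma)q^{(r-1)y}(1-q^y)\Bigr]\le1-Q-\tfrac12(1-\sigma Q^{y-1})q^{r-1}p .
\]
Both sides are affine in $\sigma\in[0,1]$, so we check the endpoints. At $\sigma=0$, the bracket is $1-\frac12(q^{ry}+q^{(r-1)y})$. It is concave in $y$, vanishes at $y=0$, and equals the right side at $y=1$, which gives the inequality. At $\sigma=1$, convexity of $i\mapsto Q^i$ gives
\[
\frac{1-Q^y}y\le(1-Q)\frac{1+Q^{y-1}}2=1-Q-\tfrac12(1-Q^{y-1})(1-Q).
\]
We conclude using $1-Q\ge q^{r-1}p$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:nash} results}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
For $r\le j$ put $m=j+1-r$, $h=\sum_{i=m}^j1/i$ and $g=\sum_{i=m}^j1/i^2$.

\paragraph{Step 1: all opponents always active.} When $s_1=\dots=s_j=0$, the counts $A_i$ are $j,j-1,\dots,1,0,\dots$. Thus
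\[
F_r=\prod_{i=m}^j\frac{i+z}{i+1}\quad(r\le j),\qquad F_r=z^{r-j}F_j\quad(r>j),
\]
where $F_0=1$. At $z=0$ the admin's rank is uniform on $\{1,\dots,j+1\}$, which gives $V_j$. For $r\le j$ we have at $z=0$
\[
F_r=\frac m{j+1},\qquad\partial_zF_r=\frac{mh}{j+1},\qquad\partial_z^2F_r=\frac{m(h^2-g)}{j+1}.
\]
Also $\partial_zF_{j+1}=1/(j+1)$, and $\partial_zF_r=0$ for $r>j+1$. This gives \eqref{eq:D}.

\paragraph{Step 2: one opponent occasionally inactive.} To first order in $s_1$, opponent 1 is inactive in at most one round. When $i$ opponents remain, it is among them with probability $i/j$. If $i\ge2$, its inactivity lowers that round's count to $i-1$ and leaves the other counts unchanged. The factor $(i+z)/(i+1)$ then drops by $(1-z)/(i(i+1))$. If $i=1$, the counts in rounds $j$ and $j+1$ are exchanged. This causes the same drop when $r=j$ and no change when $r>j$. Hence at $s=0$,
\[
\partial_{s_1}F_r=-\frac{1-z}j\,F_r\sum_i\frac1{i+z},
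\]
where $i$ runs from $m$ to $j$ if $r\le j$, and from $2$ to $j$ if $r>j$. At $z=0$ all these derivatives are nonpositive, and the one for $r=1$ is negative. So $K_j>0$. Differentiating in $z$ gives $E_j=\sum_{r\le j+1}d_re_r$, where
\[
e_r=\frac{m(h^2-g-h)}{j(j+1)}\quad(r\le j),\qquad e_{j+1}=\frac1{j(j+1)}\sum_{i=2}^j\frac1i .
\]

\paragraph{Step 3: comparison.} For $r\le j$, the coefficient of $d_r$ in $D_{j-1}$ is $\bigl((m-1)(h-1/j)+1\bigr)/j$. So $D_j-D_{j-1}=\sum_{r\le j+1}d_r\delta_r$, where
\[
\delta_r=\frac{r\,(h-1-1/j)}{j(j+1)}\quad(r\le j),\qquad\delta_{j+1}=\frac1{j+1}.
\]
Put $\phi_r=mh/r$ for $r\le j$, and $\phi_{j+1}=\frac1j\sum_{i=2}^j1/i$. Since $g\ge h/j$, we have $e_r\le\phi_r\delta_r$ for every $r$.

The sequence $\phi_r$ is non-increasing. Indeed, for $r\le j$, $\phi_r$ is the average of $m/(m+l)$ over $0\le l\le j-m$. Increasing $m$ raises each term weakly and removes the smallest one. Also $\phi_{j+1}\le\phi_j$.

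We have $\delta_1<0<\delta_{j+1}$, and $h$ increases with $r$. So there is $r^*\le j$ such that $\delta_r\le0$ exactly for $r\le r^*$. Then $\phi_r\delta_r\le\phi_{r^*}\delta_r$ for every $r$, and we take $c_j=\phi_{r^*}>0$.
\end{proof}

We next record the elementary link between the two objectives.

\begin{lemma}\label{lem:loss}
Let $S\ge0$ have mean $\mu$, and let $0<\lambda\le\mu$. Then
\begin{equation}\label{eq:loss}
\frac1{\mu+1}\le\E\min(1/S,1)\le\frac1\mu+\frac{\operatorname{Var}S}{\lambda\mu^2}+\mathbb P(S<\lambda).
\end{equation}
The lower bound also holds for $\mu=0$. Consequently, for fixed $\epsilon,\gamma>0$, if a pure deviation from a pure profile achieves $\mu_a'\ge(1+\epsilon)\mu_a+\gamma n$, then $L_a-(1+\epsilon)L_a'\ge\gamma/n-O(n^{-2})$.
\end{lemma}

\begin{proof}
The lower bound is Jensen's inequality applied to $\min(1/S,1)\ge1/(S+1)$. For the upper bound, take expectations in
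\[
\min(1/S,1)\le\frac{2\mu-S}{\mu^2}+\frac{(S-\mu)^2}{\lambda\mu^2}+\mathbf 1\{S<\lambda\}.
\]
For $S\ge\lambda$, this follows from the identity $1/S=(2\mu-S)/\mu^2+(S-\mu)^2/(S\mu^2)$. For $S<\lambda$, the right side is at least $1$.

In a pure profile, $S_a$ is a sum of $n$ independent variables in $[0,1]$. So $\operatorname{Var}S_a\le\mu_a\le n$, and the Chernoff bound gives $\mathbb P(S_a<\mu_a/2)\le e^{-\mu_a/8}$. Since $\mu_a'\ge\gamma n$, \eqref{eq:loss} gives $L_a'\le1/\mu_a'+O(n^{-2})$. Finally, for large $n$,
\[
\frac1{\mu_a+1}-\frac{1+\epsilon}{\mu_a'}\ge\frac{\gamma n-1-\epsilon}{n(n+1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
We find $\gamma_0>0$ such that, for large $n$, every pure profile lets some admin gain $\gamma_0n$ in expected sample value. Since $\mu_a\le n$, Lemma~\ref{lem:loss} with $\epsilon=\gamma=\gamma_0/2$ then gives a persistent gap.

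Choose an integer $T$ with $\max_a\beta_a<T\le C$. Each admin bids less than $T$ on at least $\theta n$ slots, where $\theta=1-\max_a\beta_a/T>0$. The bounds on $\Delta$ in Lemma~\ref{lem:rep} hold, with the same proof, when $p$ is the admin's own relevance. So there is $g_0>0$ with $\Delta(x;N)\ge g_0$ whenever $x<T$. There is also an integer $M\ge T$ with $\Delta(x;N)\le g_0/2$ whenever $x\ge M$. Let
\[
W_a=B_a-\sum_t\min(x_{at},M)
\]
count the units that are unspent or lie above level $M$. Fix a small $\tau\in(0,\theta)$.

\emph{Case 1: some $W_a\ge\tau n$.} Admin $a$ takes $\lceil\tau n\rceil$ of these units and puts them on distinct slots where it bids less than $T$. It gains at least $g_0\tau n/2$.

\emph{Case 2: all $W_a<\tau n$.} Delete the fewer than $k\tau n$ slots on which some bid exceeds $M$. Among the others, choose a maximal family of disjoint pairs of slots that each admit a profitable move. Only finitely many bid vectors are bounded by $M$, so every such move gains at least a constant $g_1>0$. If there are at least $\tau n$ pairs, one admin owns at least $\tau n/k$ of the moves. It gains at least $g_1\tau n/k$ by making them all.

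Otherwise delete the pairs as well. At most $(k+2)\tau n$ slots have been deleted, and by maximality the remaining profile is locally stable. In it, the total bid of admin $a$ lies between $B_a-\tau n-M(k+2)\tau n$ and $B_a$. For small $\tau$ and large $n$, its average bids are as close to $\beta$ as we wish. This contradicts instability.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:het}]
Start from the limiting discount factors $(1,1,1,0,0,0)$, for which the payoff on a slot is $1-F_3$. Take one \emph{strong} admin with relevance $1$, two \emph{medium} admins with relevance $1/2$, and three \emph{weak} admins with relevance $\xi$. For small $\xi>0$, the following preferences are strict.
\begin{enumerate}
\item A medium admin prefers every slot without the strong admin to every slot with it. As $\xi\to0$ the weak admins become irrelevant. With the strong admin present, $F_3\ge z^2(1+z)/2$. Without it, \eqref{eq:single} with $s\ge1/2$ gives a smaller value.
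\item A weak admin prefers a slot with the strong admin and no medium admin to a slot with both medium admins and without the strong one. Its payoff divided by $\xi$ tends to $\sum_{i\le3}\E[1/(A_i+1)]$. This is $5/2$ in the first case and at most $7/12+3/4+1=7/3$ in the second.
\item The strong admin prefers facing just the two medium admins to facing just the three weak admins. Its payoff is $1$ in the first case and less than $1$ in the second.
\end{enumerate}
These finitely many strict inequalities survive a small perturbation. We may therefore make the discount factors strictly decreasing and positive, and the strong admin's relevance less than $1$.

Suppose that a locally stable profile on $n$ slots has all average bids within $\delta$ of $1/2$. Let $X$ be the strong admin's set of slots. By 1, each medium admin either avoids $X$ or covers its complement. In both cases its set differs from $X^c$ in at most $2\delta n$ slots. So, apart from at most $4\delta n$ exceptional slots, $X$ contains no medium admin and every slot of $X^c$ contains both.

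By 2, outside the exceptional slots each weak admin either avoids $X^c$ or covers $X$. Its set therefore differs from $X$ in $O(\delta n)$ slots. For small $\delta$, some slot holds exactly the strong admin and the three weak admins, and another holds exactly the two medium admins. This contradicts 3. Lemma~\ref{lem:amp} now applies.
\end{proof}

\subsection{Proofs for Section~\ref{sec:games} results}

\begin{proof}[Proof of Theorem~\ref{thm:ex}]
Measure payoffs in units of $1/10240$. Let $(x_t,y_t)_t$ be any pure profile, with values $\mu_1,\mu_2$ and best-response values $\mu_1^*,\mu_2^*$. Put $h(y)=u(2,0)-u(2,y)\ge0$, so that $h(0)=0$ and $h(1)=945$. Let $\Gamma=\sum_th(y_t)$.

Admin 1 can bid $2$ on a set of $n/2$ slots that contains all of the rival's slots, and $1$ elsewhere. Hence $\mu_1^*+\Gamma\ge9648n$.

Admin 2 can bid $1$ on the $n/2$ slots with the smallest $x_t$. The average of $x_t$ there is at most $1$: if one of these bids is $2$, then the other half of the slots uses $n$ units. Since $u(1,x)\ge7920+189(1-x)$ for $x\in\{0,1,2\}$, we get $\mu_2^*\ge3960n$. Therefore
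\[
7(\mu_1^*+\Gamma)+13\mu_2^*\ge119016\,n .
\]

On the other hand, for all $x,y\in\{0,1,2\}$,
\[
7\bigl(u(x,y)+h(y)\bigr)+13\,u(y,x)\le58464+6048x+100503y .
\]
By the table, this is an equality for $x\in\{1,2\}$ and $y\in\{0,1\}$. At $(0,0)$ and $(0,1)$ the left side is $0$ and $126423$. For $y=2$ it is at most $20\cdot10240$. Summing over slots and using the budgets,
\[
7(\mu_1+\Gamma)+13\mu_2\le117787.5\,n .
\]
As $\Gamma\ge0$, the two bounds give
\[
7(\mu_1^*-1.01\mu_1)+13(\mu_2^*-1.01\mu_2)\ge(119016-1.01\cdot117787.5)\,n>50n .
\]
In the original units, some admin has $\mu_a^*\ge1.01\mu_a+n/4096$. This proves the first claim, and Lemma~\ref{lem:loss} gives the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fringe}]
Note that $H(b+1)-H(b)=\Delta(b,0)-\Delta(b,1)$. Call the admins $a\ge2$ rivals. A slot is \emph{contested} if a rival bids on it, and \emph{free} otherwise.

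\paragraph{Necessity.} Take a locally stable profile in which admin 1's average bid lies in $(b,b+1)$ and the rivals' average total bid lies in $(0,1)$. Both kinds of slot occur. Let $\underline x$ and $\overline x$ be admin 1's smallest and largest bids on free slots.

Consider any contested slot, with bid $x$ from admin 1 and total bid $\ell\ge1$ from the rivals. Choose a rival whose bid $y$ there is largest, and let $N'$ be the bids opposing it. It cannot gain by moving to a free slot, so Lemma~\ref{lem:crowd}(b) gives
\begin{equation}\label{eq:up}
v(\underline x)\le\Delta(y-1;N')\le v(x+\ell-1),\qquad\text{hence}\qquad x+\ell\le\underline x+1 .
\end{equation}
In particular $x\le\underline x$. So $\overline x$ is admin 1's largest bid overall, and $\overline x\ge b+1\ge2$. Next,
\begin{equation}\label{eq:down}
x+\ell/2>\overline x-1 .
\end{equation}
This is trivial if $x=\overline x$. Otherwise admin 1 may move here from a free slot with bid $\overline x$. Stability and Lemma~\ref{lem:crowd}(a) then give $\Delta(x+\ell/2,0)<\Delta(\overline x-1,0)$, which is \eqref{eq:down}.

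Suppose that $\ell\ge2$. Then \eqref{eq:down} gives $x+\ell>\overline x\ge\underline x$, so all inequalities in \eqref{eq:up} are equalities. By Lemma~\ref{lem:crowd}(b), $y=1$ and the chosen rival has at most one opponent. Thus $\ell=2$ and $x=0$, which contradicts \eqref{eq:down} because $\overline x\ge2$.

So every contested slot has $\ell=1$ and $\overline x-1\le x\le\underline x$. All of admin 1's bids therefore lie in $\{\overline x-1,\overline x\}$. Its average bid forces $\overline x=b+1$, and the bid $b$ occurs. It occurs on a contested slot: if $\underline x=b$, every contested slot has $x=b$, and if $\underline x=b+1$, no free slot does. Admin 1 can move to this slot from a free slot with bid $b+1$. Stability gives $\Delta(b,1)\le\Delta(b,0)$.

The argument used only open conditions on the average bids. So if $H(b+1)<H(b)$, the stated rates are unstable, and Lemma~\ref{lem:amp} applies.

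\paragraph{Sufficiency.} Let admin 1 split evenly. Put all rival units on distinct slots, filling the slots with bid $b$ first. The total bids on any two slots then differ by at most one. A rival moving from a slot with total $m$ to one with total $m'\ge m-1$ loses $v(m-1)$. By Lemma~\ref{lem:crowd}(b) it gains at most $v(m')\le v(m-1)$.

For admin 1, Lemma~\ref{lem:crowd}(a), concavity and the hypothesis give, for $y,y'\in\{0,1\}$,
\[
\Delta(b-1,y)>\Delta(b,0)\ge\Delta(b,1)>\Delta(b+1,y').
\]
A profitable move would thus have to go from a contested slot with bid $b+1$ to a free slot with bid $b$. By construction, these do not both occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $w=\alpha_2^2$, $\kappa=1+q$, $z=q^x$ and $s=q^y$. The threshold condition is $w(1+\kappa)\le1$. Equation \eqref{eq:single} gives
\[
\Delta(x,y)=\tfrac12pz\,G(z,s),\qquad G(z,s)=(1+s)(1-ws)+w\kappa z(1+s^2).
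\]
Comparing the two summands separately shows that $G(z,qs)>qG(qz,s)$, that is,
\begin{equation}\label{eq:reg1}
\Delta(x,y+1)>\Delta(x+1,y).
\end{equation}
Direct subtraction gives
\begin{equation}\label{eq:reg2}
\Delta(x,y)-\Delta(x,y+1)=\tfrac12p^2zs\,\bigl[1-w-w\kappa s(1-\kappa z)\bigr].
\end{equation}

If $w(1+\kappa)>1$, then \eqref{eq:reg2} is negative for $y=0$ and all large $x=b$. Thus $H(b+1)<H(b)$, and Theorem~\ref{thm:fringe} with $C=b+1$ gives both negative claims.

If $w(1+\kappa)\le1$, then \eqref{eq:reg2} is always nonnegative. Together with \eqref{eq:reg1}, this is the regularity condition of \citet{harks}, and here an equilibrium can be written down. Let both admins split evenly, with admin 1's spare units on the first slots and admin 2's on the last. Total bids then differ by at most one.

Consider a move from a slot with own and opposing bids $(x,y)$ to one with $(x',y')$. We have $x'\ge x-1$, $y'\ge y-1$ and $x'+y'\ge x+y-1$. If $y'\ge y$, then $\Delta(x',y')\le\Delta(x-1,y)$ by monotonicity in both arguments. If $y'=y-1$, then $x'\ge x$, and the same bound follows from \eqref{eq:reg1}. So no move is profitable.
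\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
All implied constants depend only on $k$ and $\alpha$, and we take $q$ small in terms of them. Let $N$ have $j$ members. The quotient $\bigl(U_j(qz;s)-U_j(z;s)\bigr)/\bigl((1-q)z\bigr)$ is a polynomial in $(q,z,s)$ that equals $-\partial_zU_j(0;s)$ at $z=0$. Positive bids give $z,s_i\le q$. Lemma~\ref{lem:deriv} and the mean value theorem therefore yield the first two facts below. The third follows from Lemma~\ref{lem:rep} once $q<d_1/k^2$.
\begin{enumerate}
\item[(F1)] $u(1;N)=V_j+O(q)$, and $\Delta(x;N)=pq^x(D_j+O(q))$ for $x\ge1$.
\item[(F2)] Raising an opposing bid from $y\ge1$ to $y+1$ lowers $u(1;N)$ by $q^y(K_j+O(q))>0$. For $x\ge1$, it changes $\Delta(x;N)$ by $pq^{x+y}(E_j+O(q))$.
\item[(F3)] $\Delta(x+1;N')<\Delta(x;N)$ for all $x\ge0$ and all $N,N'$.
\end{enumerate}
The sequence $V_j$ is strictly decreasing, because $\alpha$ is non-increasing and $\alpha_2<\alpha_1$.

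\paragraph{Part (i).} By Lemma~\ref{lem:deriv}, $E_j<0$ for all $j\ge1$. Every admin will split evenly. Call admin $a$ \emph{small} if $b_a=0$, and \emph{large of level $b_a$} otherwise.

Deal the small admins' units cyclically over the slots, one admin after another. The numbers of admins present on the slots then differ by at most one. Call a slot \emph{light} if this number is minimal, and \emph{heavy} otherwise. Require that a large admin put a spare unit on a heavy slot only if it has one on every light slot. Among placements that meet this requirement, choose one minimizing
\[
\sum_t\Lambda_t^2,\qquad\Lambda_t=\sum_{\text{large $a$ with a spare unit on }t}q^{b_a}.
\]
By (F3), we need only check moves of a spare unit from a slot $t$ to a slot $t'$ where the mover has none.

\emph{A small mover.} It would have at least as many opponents on $t'$ as on $t$. If it would have more, it loses by (F1). Otherwise $t$ is heavy and $t'$ is light. On both slots it faces all large admins and the same number of small ones. Every large admin with a spare unit on $t$ has one on $t'$. By (F2), the move is not profitable.

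\emph{A large mover $a$.} By construction, $t$ cannot be heavy while $t'$ is light. If $t$ is light and $t'$ is heavy, the move loses by (F1), since $D$ is strictly decreasing. So suppose that both slots are of the same kind, with $j$ opponents each. Let $n_c$ and $n_c'$ count the other large admins of level $c$ that have a spare unit on $t$ and on $t'$. If these counts agree for all $c$, the multisets of opposing bids agree and the move gains nothing.

Otherwise let $c$ be the least level at which they differ. The move preserves the placement requirement, so minimality gives
\[
0\le\Lambda_{t'}-(\Lambda_t-q^{b_a})=q^c\bigl(n_c'-n_c+O(q)\bigr).
\]
Hence $n_c'>n_c$. Remove the opponents' spare units of level at least $c$ from both slots. The two multisets of opposing bids now coincide. Restoring those units one at a time and applying (F2), we find that the move changes $a$'s payoff by
\[
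pq^{b_a+c}\bigl((n_c'-n_c)E_j+O(q)\bigr)<0 .
\]
The profile is therefore a Nash equilibrium.

\paragraph{Part (ii).} Suppose that a locally stable profile has average bids in the stated ranges. By (F3), each admin's bids differ by at most one across slots. So admin 1 bids $1$ or $2$, using both values, and the rivals $a\ge2$ bid $0$ or $1$.

The numbers of rivals on two slots differ by at most one. Otherwise some rival is on the fuller slot and not on the emptier one, and it gains by moving, by (F1). So each slot has $j$ or $j+1$ rivals, and both numbers occur.

Since admin 1's bid is not constant, there are a slot $t$ with $j+1$ rivals and a slot $t'$ with $j$ rivals on which its bids differ. If it bids $1$ on $t$ and $2$ on $t'$, then it gains by moving from $t'$ to $t$, by (F1) and $D_{j+1}>D_j$. If it bids $2$ on $t$ and $1$ on $t'$, take a rival who is on $t$ and not on $t'$. After moving to $t'$, this rival again faces $j$ other rivals, but a smaller bid from admin 1. It gains by (F2).

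Thus no such profile exists. The ranges are open, so Lemma~\ref{lem:amp} gives the persistent gap.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixed}]
Against random even splits, the opposing bids have the same law on every slot. An admin's expected value on each slot is therefore the same increasing concave function of its bid. Every even split is a best response, so the profile is a mixed Nash equilibrium of $\SV$.

Fix an admin, and write its sample value as $S=\sum_tZ_t$, with $Z_t\in[0,1]$ and $\E S=\mu$. It bids on at least $\min\{n,B_1,\dots,B_k\}$ slots. Given all bids, it wins rank $1$ on each of these independently, with probability at least $p/k$. Hence $\mu\ge\nu$ and $\mathbb P(S<\nu/2)\le e^{-\nu/8}$.

We claim that $\operatorname{Var}S\le2\mu$. We have $\sum_t\operatorname{Var}Z_t\le\mu$, which settles $n=1$. For $n\ge2$ and each admin $a$ with $m_a>0$, let $\chi_{at}$ be the indicator of a spare unit on $t$, standardized to mean $0$ and variance $1$. These variables are independent across admins, and $\E\chi_{at}\chi_{at'}=-1/(n-1)$ for $t\ne t'$. Expand
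\[
\E[Z_t\mid\text{bids}]=\sum_Jf_J\prod_{a\in J}\chi_{at}
\]
over sets $J$ of such admins. The coefficients do not depend on $t$, and $\sum_Jf_J^2\le\E Z_t^2\le\mu/n$. Slots are independent given the bids, so for $t\neq t'$,
\[
\operatorname{Cov}(Z_t,Z_{t'})=\sum_{J\ne\emptyset}f_J^2\Bigl(\frac{-1}{n-1}\Bigr)^{|J|}\le\frac{\mu}{n(n-1)^2}.
\]
Summing over the $n(n-1)$ ordered pairs proves the claim.

Now \eqref{eq:loss} with $\lambda=\nu/2$ gives $L\le(1+4/\nu)/\mu+e^{-\nu/8}$. Any deviation has mean at most $\mu$, so its loss satisfies $L'\ge1/(\mu+1)$. Therefore
\[
L\le(1+4/\nu)(1+1/\nu)L'+e^{-\nu/8}\le(1+9/\nu)L'+e^{-\nu/8}.
\]
At a pure Nash equilibrium of $\SV$ we again have $\mu\ge\nu$, because an even split guarantees this much. The variance and tail bounds then follow from the independence of the slots, and the same calculation applies.
\end{proof}

\end{document}
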